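# An Ideal Formulation for Distillation Configurations and a Matching Lower Bound on Its Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tumbalam Gooty, Agrawal and Tawarmalani (2020) gave a formulation of the admissible distillation configurations for an $N$-component mixture and proved it tighter than its three predecessors. We determine how far this tightening can be carried. First, we describe the convex hull of all admissible configurations using fewer than $4^N(N-1)!$ additional variables, although there are $2^{\Theta(N^2)}$ configurations. Second, we show that this description is strictly tighter than theirs for every $N\ge4$, and that its bound can be better by a factor exponential in $N$. Third, we prove that every linear description of the hull needs $2^{\Omega(N\log N)}$ inequalities, whatever auxiliary variables it uses. The extension complexity of the hull is therefore $2^{\Theta(N\log N)}$. Finally, we show that minimizing a linear cost over configurations is strongly NP-hard, and that time $2^{\Theta(N\log N)}$ is optimal under the Exponential Time Hypothesis.

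## 1 Introduction

Distillation performs most large-scale separations in the process industries, and its energy use depends strongly on how the columns are connected. Optimization models for choosing the connections have two parts. A discrete part describes the admissible configurations, and a nonlinear part describes their vapor requirements. This article concerns the discrete part.

The tightest formulation of this part known to us is that of Tumbalam Gooty, Agrawal and Tawarmalani (2020), which we call TAT20. It captures the convex hull of the choices made around any one stream (their Propositions 3–5), and it is tighter than three earlier formulations (their Proposition 7). These results do not say how far TAT20 is from the convex hull of all configurations, or how large a description of that hull must be.

We settle the size question and show that the distance can be large. First, we give an *ideal* formulation, one whose extreme points are all binary, of size $2^{O(N\log N)}$. No valid formulation is tighter. Second, we show that TAT20 is not ideal for any $N\ge4$, and that it can underestimate an objective with 0/1 coefficients by a factor of $2^{\lceil N/2\rceil-1}/(N-1)$. A truncated version of our formulation has polynomial size and is still strictly tighter than TAT20. Third, and this is the main result (Proposition 6), we prove that the size of the ideal formulation is optimal up to the constant in the exponent. Fourth, we obtain the corresponding bounds on running time.

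In §2, we recall the process and review earlier work. §3 fixes the notation. The ideal formulation and its comparison with TAT20 are in §4. We prove the lower bound on size in §5 and treat running time in §6. §7 concludes. Two longer proofs are in the appendices.

## 2 The Distillation Process

Number the components $1,\dots,N$ by decreasing volatility. A *stream* $[i,j]$ contains components $i,\dots,j$. It is *pure* if $i=j$ and a *mixture* otherwise. A *split* $[i,k]/[l,j]$ turns a mixture $[i,j]$ into a distillate $[i,k]$ and a residue $[l,j]$. The two products may share components, but no component may be lost, so $l\le k+1$. In a regular-column configuration, the set of streams present determines all the splits (Shah and Agrawal, 2010). What remains is to decide which streams pass through a condenser or a reboiler.

Caballero and Grossmann (2006), Giridhar and Agrawal (2010) and Tumbalam Gooty et al. (2019) modeled these choices with linear constraints, and TAT20 dominates all three models. He, Liu and Tawarmalani (2023) later improved the relaxation of the fractional terms in the nonlinear part. We know of no earlier description of the hull of the discrete part other than enumeration, and of no lower bound on its size.

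We borrow several tools. The passage from a dynamic program to an ideal formulation is standard (Martin, Rardin and Campbell, 1990). Lower bounds on the size of formulations go back to Yannakakis (1991) and Fiorini et al. (2015), and ours uses a theorem of Göös, Jain and Watson (2018). Our routing argument is the classical one for Beneš networks (Beneš, 1965). The device of fixing how often each symbol occurs, so that assignments become permutations, appears in Cygan et al. (2017). The new ingredient is an encoding of equations between permutations as faces of the configuration polytope, in which the same components are reused at $\Theta(\log N)$ length scales.

## 3 Problem Definition

Arrange the streams in a triangular array, with $[i,j]$ in row $i$ and column $j$. From now on, "column" refers to this array.

**Definition 1.** A set $Z$ of streams is *admissible* if the following hold.

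- **(C1)** $Z$ contains the feed $[1,N]$ and all pure streams.
- **(C2)** For a mixture $[i,j]\in Z$, let $k<j$ be largest with $[i,k]\in Z$, and let $l>i$ be smallest with $[l,j]\in Z$. Then $l\le k+1$.
- **(C3)** Every $[i,j]\in Z$ other than the feed has a *top parent* $[i,j']\in Z$ with $j'>j$, or a *bottom parent* $[i',j]\in Z$ with $i'<i$.

We use the variables of TAT20. Set $\zeta_{ij}=1$ for $[i,j]\in Z$, and $\tau_{ikj}=\beta_{ilj}=\sigma_{iklj}=1$ for each split in (C2). Set $\tau_{i,j,N+1}=1$ if $[i,j]\in Z$ has no top parent, and $\beta_{0ij}=1$ if it has no bottom parent. All other entries are zero, and $\sigma_{iklj}$ is defined only for $i<l\le k+1\le j$. The binary condenser variables $\chi_{ij}$ ($j<N$) and reboiler variables $\rho_{ij}$ ($i>1$) may take any values allowed by (1e) below.

Let $\widehat P_N$ be the convex hull of the resulting vectors $(\zeta,\tau,\beta,\sigma,\chi,\rho)$, and let $P_N$ be its projection onto $\zeta$. Let $Q_N\supseteq\widehat P_N$ be the set of nonnegative solutions of

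$$\zeta_{1N}=\zeta_{11}=\dots=\zeta_{NN}=1,\tag{1a}$$

$$\sum_l\sigma_{iklj}=\tau_{ikj},\qquad \sum_k\sigma_{iklj}=\beta_{ilj},\qquad \sum_{k,l}\sigma_{iklj}=\zeta_{ij}\qquad(1\le i<j\le N),\tag{1b}$$

$$\sum_{j'=j+1}^{N+1}\tau_{ijj'}=\sum_{i'=0}^{i-1}\beta_{i'ij}=\zeta_{ij}\qquad(1\le i\le j\le N),\tag{1c}$$

$$\tau_{i,j,N+1}+\beta_{0ij}\le\zeta_{ij}\qquad([i,j]\ne[1,N]),\tag{1d}$$

$$\chi_{ij}\le\beta_{0ij},\qquad \rho_{ij}\le\tau_{i,j,N+1},\qquad\text{with equality when } i=j.\tag{1e}$$

**Remark 1.** $Q_N$ is the linear relaxation of TAT20, their constraints (A2)–(A8), with their product variables $\nu,\omega$ projected out. They impose or derive every constraint in (1). Conversely, (1a)–(1c) make $\tau_{i,\cdot,\cdot}$ a unit flow from $i$ to $N+1$, and hence a convex combination of binary choices for row $i$. The same holds for $\beta$ and each column. Define $\nu,\omega$ by these combinations. Each constraint in (A2)–(A3) is valid for all binary choices of a single row or column, so it holds. Constraints (A4)–(A8) follow directly from (1).

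The *extension complexity* $\operatorname{xc}(P)$ of a polytope $P$ is the least number of inequalities in a linear system whose solution set maps affinely onto $P$. It does not increase on passing to a face or an affine image. Our problem is to describe $\widehat P_N$ and to determine $\operatorname{xc}(P_N)$ and $\operatorname{xc}(\widehat P_N)$.

## 4 Problem Formulation

### 4.1 A Network of Partial Configurations

We choose the rows in the order $N,N-1,\dots,1$. After rows $N,\dots,i$ are chosen, the *state* is a pair $(l,O)$. For each $j\ge i$, the entry $l_j\in\{i,\dots,j\}$ is the smallest index of a chosen row with a stream in column $j$. The set $O\subseteq\{i,\dots,N\}$ consists of those $j$ for which $[l_j,j]$ has no top parent.

These states form layer $i$ of a network. The source is the empty state, in layer $N+1$. A state $(l,O)$ in layer $i+1$ has one outgoing arc for each set $A$ with $i\in A\subseteq\{i,\dots,N\}$ such that

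$$l_j\le k+1\quad\text{whenever } k<j \text{ are consecutive elements of } A.\tag{2}$$

This arc chooses $\{[i,j]:j\in A\}$ as row $i$. It leads to the state $(l',O')$ given by

$$l'_j=i\ \ (j\in A),\qquad l'_j=l_j\ \ (j\notin A),\qquad O'=(O\setminus A)\cup\{\max A\}.$$

For $i=1$, we keep only the arcs with $O'=\{N\}$ and direct them to a single sink.

Let $E_{iklj}$ be the set of arcs choosing row $i$ for which $k<j$ are consecutive in $A$ and the starting state has $l_j=l$. To (1) we append

$$\lambda\ge0\text{ is a unit source–sink flow},\qquad \sigma_{iklj}=\sum_{e\in E_{iklj}}\lambda_e .\tag{3}$$

**Proposition 1.** *The network has fewer than $4^N(N-1)!$ arcs. The nonnegative solutions of (1) and (3) form a polytope with binary extreme points, and this polytope projects onto $\widehat P_N$.*

*Proof.* Put $m=N-i$. Layer $i+1$ has at most $m!\,2^m$ states, each with at most $2^m$ outgoing arcs. The number of arcs is thus at most $\sum_{m=0}^{N-1}4^m m!<4^N(N-1)!$.

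Condition (2) is (C2) for row $i$. The final set $O'$ lists the columns that contain a stream with no parent, and it includes the largest element of the set $A$ chosen for row 1. Hence $O'=\{N\}$ holds exactly when the feed is present and (C3) holds. Source–sink paths therefore correspond one-to-one to admissible sets $Z$. The incidence vector $\lambda^Z$ of a path satisfies (3) with $\sigma=\sigma^Z$.

Take any feasible point and decompose its flow as a convex combination $\lambda=\sum_Z\mu_Z\lambda^Z$. Then $\sigma=\sum_Z\mu_Z\sigma^Z$. Equations (1a)–(1c) express $\zeta,\tau,\beta$ as affine functions of $\sigma$, so these decompose with the same weights. Put $\chi^Z_{ij}=\beta^Z_{0ij}\,\chi_{ij}/\beta_{0ij}$, with $0/0=0$, and define $\rho^Z$ likewise. These vectors average to $(\chi,\rho)$. For fixed $Z$ they lie in the box given by (1e) and nonnegativity, whose vertices are binary. The point is therefore a convex combination of configurations. ∎

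### 4.2 Comparison with Prior Formulations

**Proposition 2.** *Let $N\ge4$.*

1. *$\widehat P_N$ is a proper subset of $Q_N$.*
2. *The minimum of $\sum_{i=1}^{N-1}\zeta_{i,i+1}$ is $1$ over $\widehat P_N$, and at most $(N-1)2^{1-\lceil N/2\rceil}$ over $Q_N$.*

*Proof.* (1) Every configuration satisfies

$$\tau_{2,3,4}+\beta_{1,2,3}-\zeta_{2,3}\le\sigma_{1,3,2,4}+1-\zeta_{1,4}.\tag{4}$$

Indeed, the left side is positive only if $\tau_{2,3,4}=\beta_{1,2,3}=1$, and it then equals one. In that case $[1,3]$ and $[2,4]$ are present, so $[1,4]$ is either absent or split into them.

Consider the set of all streams, and the set obtained from it by deleting $[1,3]$, $[2,3]$ and $[2,4]$. Both are admissible. In the second, the only changed splits are $[1,2]/[3,4]$ and, if $N\ge5$, $[2,2]/[3,5]$. The stream $[3,3]$ has the parent $[3,4]$, and every other stream except the feed has a parent in row 1.

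The midpoint of two corresponding configurations has $\sigma_{1,3,2,4}=\sigma_{1,2,3,4}=\tfrac12$. Set these two entries to zero, and set $\sigma_{1,3,3,4}=\sigma_{1,2,2,4}=\tfrac12$. The sums in (1b) are unchanged, so the new point lies in $Q_N$. At this point, (4) reads $\tfrac12\le0$.

(2) A shortest mixture in an admissible set has two pure products, so by (C2) it has two components. The set consisting of row 1 and the pure streams has just one such mixture. The first minimum is therefore one.

For the second, let $h=\lceil N/2\rceil+1$, $z_1=0$, and $z_m=\min\{1,2^{m-h}\}$ for $m\ge2$. For a mixture $[i,j]$ with $m$ components, put $\zeta_{ij}=z_m$. If $m=2$, its only split has value $z_2$. If $m\ge3$, put

$$\sigma_{i,i,i+1,j}=\sigma_{i,j-1,j,j}=z_m-z_{m-1},\qquad \sigma_{i,j-1,i+1,j}=2z_{m-1}-z_m,$$

and let its other splits be zero. These values are nonnegative and sum to $z_m$. Also $z_N=1$.

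Define $\tau,\beta$ by (1b) and (1c). Then $\tau_{iij}=\beta_{ijj}=z_m-z_{m-1}$ for $m\ge2$, and $\tau_{i,j-1,j}=\beta_{i,i+1,j}=z_{m-1}$ for $m\ge3$. It follows that, for a mixture, $\tau_{i,j,N+1}$ is zero if $j<N$ and equals $\zeta_{ij}$ otherwise. Likewise, $\beta_{0ij}$ is zero if $i>1$ and equals $\zeta_{ij}$ otherwise. So (1d) holds for mixtures.

For a pure stream, $\tau_{i,i,N+1}=1-z_{N-i+1}$ and $\beta_{0ii}=1-z_i$, so (1d) requires $z_i+z_{N-i+1}\ge1$. If $N$ is odd and $i=(N+1)/2$, both terms equal $\tfrac12$. Otherwise one of them equals one. Taking equality in (1e) gives a point of $Q_N$ with value $(N-1)z_2$. ∎

**Corollary 1.** *For $4\le r\le N$, appending fewer than $N2^r(r-1)!$ flow variables to (1) gives a valid formulation strictly tighter than TAT20.*

*Proof.* For each window of $r$ consecutive components, build the network of §4.1 without the set $O$ and the condition on it, and impose (3). Each network has at most $\sum_{m<r}2^m m!<2^r(r-1)!$ arcs. Its paths are the sets of streams in the window that contain the pure streams and satisfy (C2). The restriction of an admissible set is of this kind, so the formulation is valid. The proof of (4) applies to every path for the first window, so (4) is implied. ∎

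## 5 Size of Ideal Formulations

A common route to exponential lower bounds is to exhibit a correlation polytope as the image of a face (Fiorini et al., 2015). By dimension, such a polytope would here have order at most $N$, and hence at most $2^N$ vertices. To get beyond $2^N$, we store information in permutations, which carry $\Theta(\log N)$ bits per row.

### 5.1 Permutation Diagrams as Faces

**Definition 2.** A *diagram* has positive integer parameters $n,\Lambda$, *ports* $1,\dots,J$, and a set of *links* $(i,j)$ between ports, with $1\le j-i\le6$. Write $U=\{0,\dots,n-1\}$. Each link has a *list*

$$\mathcal L_{ij}\subseteq\{(u,v)\in U^2:|u-v|<\Lambda 2^{20i-3}\}.$$

Some links are designated *composite*. A composite link $(i,k)$ has a *middle* port $j$ such that $(i,j)$ and $(j,k)$ are links, called its *first* and *second factor*. We require that there be no link $(i,j')$ with $j<j'<k$, and no link $(j',k)$ with $i<j'<j$.

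A *solution* assigns to each link a permutation $\pi_{ij}$ of $U$ whose graph lies in $\mathcal L_{ij}$, so that $\pi_{ik}=\pi_{jk}\circ\pi_{ij}$ for every composite link. The diagram *fits* $N$ if $N\ge600(\Lambda2^{20J+8}+n)$.

**Proposition 3.** *Suppose a diagram fits $N$. In time polynomial in $N$, one can compute an affine function $h(\zeta)$, with integer coefficients of magnitude $N^{O(J)}$, such that:*

1. *$h\ge0$ on $P_N$;*
2. *the admissible sets with $h=0$ correspond one-to-one to the solutions;*
3. *for each link $(i,j)$ and each $(u,v)\in\mathcal L_{ij}$, there is a stream that belongs to such a set exactly when $\pi_{ij}(u)=v$.*

*Proof.* See Appendix A. ∎

In the bound on $N$, the coefficient of $n$ does not depend on $J$. This allows a logarithmic number of permutations, each on $\Theta(N)$ points.

### 5.2 A Diagram for Conjugates and Quotients

For an integer $L\ge2$, put

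$$R=2^{120},\qquad D=R^2,\qquad n=D^L,\qquad B_s=R^{L+s+1}\quad(0\le s<L).$$

Cut $U$ into consecutive *$s$-blocks* of size $B_s$. Let $\mathfrak G_s$ be the group of permutations that preserve every $s$-block, so that $\mathfrak G_s\subseteq\mathfrak G_{s+1}$. Let $\gamma_s$ add one, modulo $D$, to the base-$D$ digit of weight $D^s$. Since $D^{s+1}$ divides $B_s$, we have $\gamma_s\in\mathfrak G_s$.

**Proposition 4.** *Let $\mathcal A_0,\dots,\mathcal A_{L-1}$ and $\mathcal B_0,\dots,\mathcal B_{L-2}$ be subsets of $U^2$. There is a diagram with $6L+1$ ports that fits every $N\ge2^{280}n$ and has the following property. Through $X_s=\pi_{6s+2,6s+3}$, its solutions correspond one-to-one to the tuples $(X_s)\in\prod_s\mathfrak G_s$ satisfying*

$$\operatorname{graph}(X_s\gamma_sX_s^{-1})\subseteq\mathcal A_s\quad(s<L),\qquad \operatorname{graph}(X_{s+1}X_s^{-1})\subseteq\mathcal B_s\quad(s<L-1).\tag{5}$$

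*Proof.* For each $s$, take the links in the table, with $6s$ added to every port number. Omit the last link when $s=L-1$. A permutation in the "List" column stands for its graph. Each list is further restricted to pairs in a common $s$-block, or a common $(s+1)$-block for the last link.

| Link | Middle | List | Resulting permutation |
|---|---|---|---|
| (1,2), (3,5), (4,5), (6,7) | none | identity | identity |
| (2,3) | none | $U^2$ | $X_s$ |
| (3,4) | none | $\mathcal A_s$ | $X_s\gamma_sX_s^{-1}$ |
| (5,6) | none | $U^2$ | $X_s^{-1}$ |
| (1,3) | 2 | $U^2$ | $X_s$ |
| (1,5) | 3 | $U^2$ | $X_s$ |
| (4,6) | 5 | $U^2$ | $X_s^{-1}$ |
| (5,7) | 6 | $U^2$ | $X_s^{-1}$ |
| (1,7) | 5 | identity | identity |
| (2,4) | 3 | $U^2$ | $X_s\gamma_s$ |
| (2,6) | 4 | $\gamma_s$ | $\gamma_s$ |
| (5,9) | 7 | $\mathcal B_s$ | $X_{s+1}X_s^{-1}$ |

Definition 2 forbids the links (1,4), (2,5), (3,6), (1,6), (2,7), (3,7), (4,7), (5,8) and (6,9), shifted by $6s$. None of them occurs.

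We verify the last column, suppressing the shift. The identity lists give $\pi_{15}=\pi_{13}=X_s$ and $\pi_{46}=\pi_{57}=\pi_{56}$. Link (1,7) then forces $\pi_{56}=X_s^{-1}$. Links (2,4) and (2,6) give $X_s^{-1}\pi_{34}X_s=\gamma_s$. Link (7,9) is link (1,3) of round $s+1$, so $\pi_{59}=X_{s+1}X_s^{-1}$. Conversely, if (5) holds, the last column is a solution.

Take $\Lambda=R^{L+2}$. A pair in a list of round $s$ has $|u-v|<\Lambda2^{120s}$, which is permitted because $i\ge6s+1$. Finally,
$$600(\Lambda2^{20(6L+1)+8}+n)=600(2^{268}+1)n<2^{280}n.\qquad ∎$$

### 5.3 A Routing Network

A graph is *$k$-routable* if it has $2k+1$ terminals such that any family of disjoint pairs of terminals can be joined by edge-disjoint paths. Let $\mathcal X=\{0,1\}^3$, and for $x,y\in\mathcal X$ let $g(x,y)=x_1+y_1+x_2y_2+x_3y_3 \bmod 2$.

**Lemma 1** (Göös, Jain and Watson, 2018; Theorem 3 of the arXiv version). *Let $G=(V,E)$ be connected and $k$-routable, and let $\ell\in\{0,1\}^V$ have odd weight. For $x,y\in\mathcal X^E$, put*

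$$S(x,y)=\Bigl|\Bigl\{v\in V:\sum_{e\ni v}g(x_e,y_e)\not\equiv\ell_v \pmod 2\Bigr\}\Bigr|-1 .$$

*The matrix $S$ is nonnegative and has nonnegative rank $2^{\Omega(k)}$, with an absolute implied constant.*

Assume $L\ge D$ and put $w=\lfloor L/D\rfloor$. Let $\Gamma$ be the graph with nodes $(s,u)$, for $0\le s<L$ and $u\in U$. Its *straight* edges join $(s,u)$ to $(s+1,u)$, and its *ring* edges join $(s,u)$ to $(s,\gamma_s(u))$.

Form $G$ by replacing each edge of $\Gamma$ with a *bundle* of $2Dw$ internally disjoint paths of length two. Then attach $w$ pendant terminals to each node $(0,u)$. The graph $G$ is connected.

**Proposition 5.** *Any family of disjoint pairs of terminals of $G$ can be joined by edge-disjoint paths, which can be found in polynomial time. In particular, $G$ is $\lfloor(nw-1)/2\rfloor$-routable.*

*Proof.* See Appendix B. ∎

We next group the edge labels of $G$ into words. A bundle has $4Dw$ edges. A *word* is an element of $\Sigma=(\mathcal X^{4Dw})^4$, and its four parts are named dn, up, in and out. An array $\xi=(\xi_{s,u})$ of words is *consistent* if

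$$\xi^{\rm out}_{s,u}=\xi^{\rm in}_{s,\gamma_s(u)}\quad(s<L),\qquad \xi^{\rm up}_{s,u}=\xi^{\rm dn}_{s+1,u}\quad(s<L-1).\tag{6}$$

A consistent array defines a labeling $x(\xi)\in\mathcal X^E$. The common values in (6) label the bundles, and the first $w$ entries of $\xi^{\rm dn}_{0,u}$ label the pendant edges at $(0,u)$. Every labeling arises in this way. Moreover, for each vertex of $G$, the labels of all incident edges are recorded in a single word.

Call arrays $\xi,\eta$ *equivalent* if $\xi_{s,u}=\eta_{s,X_s(u)}$ for some permutations $X_s\in\mathfrak G_s$. A class is determined by how often each word occurs in each block. We have $|\Sigma|=2^{48Dw}\le n^{1/5}$, and there are $\sum_s n/B_s\le n^{1/2}$ blocks. The number $K$ of classes therefore satisfies

$$K\le(n+1)^{n^{7/10}}=2^{o(n)}.\tag{7}$$

### 5.4 The Lower Bound

**Proposition 6.** *There is a constant $c>0$ such that, for all sufficiently large $N$,*

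$$2^{cN\log N}\le\operatorname{xc}(P_N)\le\operatorname{xc}(\widehat P_N)\le4^N(N-1)!+O(N^4).$$

*Proof.* The upper bounds follow from Proposition 1. For the lower bound, take the largest $L$ with $2^{280}D^L\le N$. Then $n=\Theta(N)$ and $w=\Theta(\log N)$.

Let $H$ be the convex hull, over consistent arrays $\xi$, of the indicator vectors $(\mathbf 1[\xi_{s,u}=\alpha])_{s,u,\alpha\in\Sigma}$. Apply Lemma 1 to $G$, with any $\ell$ of odd weight. For fixed $y$, whether a vertex is counted in $S(x(\xi),y)$ depends on one word. So $S(x(\xi),y)$ is an affine function of the indicator vector, and this function is nonnegative on $H$.

A matrix of slacks of valid inequalities at points of $H$ has nonnegative rank at most $\operatorname{xc}(H)+1$ (Yannakakis, 1991; see Fact 2 of Göös et al., 2018). Lemma 1 and Proposition 5 thus give

$$\operatorname{xc}(H)\ge2^{\Omega(nw)}=2^{\Omega(N\log N)}.\tag{8}$$

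Fix a representative $\eta$ of an equivalence class. Let $H_\eta$ be the convex hull of the indicator vectors of the consistent arrays in this class. Define

$$\mathcal A_s=\{(v,v'):\eta^{\rm out}_{s,v}=\eta^{\rm in}_{s,v'}\},\qquad \mathcal B_s=\{(v,v'):\eta^{\rm up}_{s,v}=\eta^{\rm dn}_{s+1,v'}\}.\tag{9}$$

For $\xi_{s,u}=\eta_{s,X_s(u)}$, the substitution $v=X_s(u)$ turns (6) into (5). Also,

$$\mathbf 1[\xi_{s,u}=\alpha]=\sum_{v:\ \eta_{s,v}=\alpha}\mathbf 1[X_s(u)=v].$$

By Propositions 3 and 4, $H_\eta$ is therefore a linear image of a face of $P_N$.

The polytope $H$ is the convex hull of the union of the nonempty sets $H_\eta$. Disjunctive programming (Balas, 1998) gives

$$\operatorname{xc}(H)\le\sum_\eta\bigl(\operatorname{xc}(H_\eta)+1\bigr)\le K\bigl(\operatorname{xc}(P_N)+1\bigr).$$

The result now follows from (7) and (8). ∎

## 6 Computational Complexity

Consider the problem of finding an admissible set of least total cost, given an integer cost, of either sign, for each stream. A shortest-path computation in the network of §4.1 solves it with $2^{O(N\log N)}$ arithmetic operations.

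**Proposition 7.** *This problem is strongly NP-hard. Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $2^{o(N\log N)}$, even when the costs have $O(\log^2N)$ bits.*

*Proof.* By Proposition 3, one minimization decides whether a diagram has a solution.

Three-dimensional matching remains NP-complete for pairwise consistent sets $M\subseteq U^3$ (Garey and Johnson, 1979, problem SP1). These are the sets that contain every triple whose three pairs lie in the corresponding projections of $M$. Take $J=3$ and $\Lambda=n$, let (1,3) be composite with middle 2, and use the three projections as lists. The solutions are exactly the perfect matchings of $M$. The diagram fits some $N=O(n)$ and the costs are polynomially bounded, which proves the first claim.

Under ETH, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$ (Impagliazzo, Paturi and Zane, 2001). Replace each variable by one copy per occurrence, and tie the copies together by a cycle of implications. The variable–clause incidence graph then has maximum degree three and $\mu=O(m)$ vertices. Take the least $L$ with $n\lfloor w/3\rfloor\ge\mu$, and put $N=2^{280}n$. Then $N\log N=O(\mu)$.

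Give each vertex of the incidence graph one private terminal of $G$ per incident edge, all attached to the same node $(0,u)$. Route the incidence edges by Proposition 5. Read the first bit of each edge label as a truth value, and impose three requirements:

- consecutive edges of a route carry equal values;
- the pendant edges of a variable carry equal values;
- the values on the pendant edges of a clause satisfy that clause.

Each requirement concerns the edges at one vertex of $G$, and hence one word. So the formula is satisfiable exactly when some consistent array avoids a prescribed set of forbidden words at each position.

Enumerate the $K$ classes by their word counts. For each representative $\eta$, form the diagram of Proposition 4 with the relations (9). From the list of link $(6s+2,6s+3)$, delete each pair $(u,v)$ for which $\eta_{s,v}$ is forbidden at $(s,u)$. The formula is satisfiable exactly when one of these diagrams has a solution.

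Since $J=O(\log N)$, the costs have $O(\log^2N)$ bits. By (7), an algorithm running in time $2^{o(N\log N)}$ would decide the formula in time $2^{o(m)}$. ∎

## 7 Concluding Remarks

The convex hull of the admissible configurations has a linear description of size $2^{O(N\log N)}$, and none of size $2^{o(N\log N)}$. In particular, no further tightening of TAT20 within polynomial size can reach the hull.

Three limitations should be noted. The constant $c$ in Proposition 6 is extremely small, so the lower bound is purely asymptotic. The gap in Proposition 2 is for a linear objective, and we have not measured the effect of the new formulations on vapor duty computations. Our lower bound also covers only linear descriptions. We leave open whether recent methods for semidefinite lower bounds (Kothari and Lin, 2026) give the same exponent for semidefinite ones.

## Appendix A: Proof of Proposition 3

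**Step 1: a background set.** In this appendix, $\langle a,b\rangle$ denotes the stream $[a+1,b]$, where $0\le a<b\le N$. We say that it has row $a$, column $b$ and length $b-a$. It is *supported* in $Z$ if $Z$ contains streams $\langle a,c\rangle$ and $\langle d,b\rangle$ with $a<d\le c<b$. Condition (C2) says that every mixture in $Z$ is supported.

Let $Z_0$ consist of all streams of length one, all streams in row 0, and all streams with both ends even. Every $Z\supseteq Z_0$ satisfies (C1), and row 0 supplies the parents required by (C3). A mixture with an even end is already supported in $Z_0$:

- if only $b$ is even, or the length is two, take $c=d=a+1$;
- if only $a$ is even, take $c=d=b-1$;
- if both ends are even and the length is at least four, take $c=d=a+2$.

Thus $Z\supseteq Z_0$ is admissible exactly when its streams with two odd ends are supported. Streams with one odd end can be added freely, which also shows that there are $2^{\Theta(N^2)}$ admissible sets.

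**Step 2: bands.** Consider a link $e=(i,j)$. Put $r=20i$, $r'=20j$ and $\delta=j-i+2\in\{3,\dots,8\}$. We associate with $e$ the following pairs of indices, called *bands*.

- The *main band* $(r,r')$.
- If $e$ is not composite, the *props* $(r,r'-2)$ and $(r+2,r')$.
- If $e$ is not a first factor, the *row probe* $(r,r'+\delta)$ and the prop $(r'-1,r'+\delta)$.
- If $e$ is not a second factor, the *column probe* $(r-\delta,r')$ and the prop $(r-\delta,r+1)$.

These bands are all distinct, and each band $(t,t')$ has $t\ge12$ and $0<t'-t\le128$.

Let $\kappa_t=0$ if $t\equiv\pm1,\pm2\pmod{20}$, and $\kappa_t=2(t\bmod300)+1$ otherwise. Put $W=600\Lambda$ and

$$p_t(u)=W2^t+600u+\kappa_t\qquad(u\in U).$$

The *streams of a band* $(t,t')$ are the streams $\langle p_t(u),p_{t'}(v)\rangle$, where $(u,v)$ ranges over $\mathcal L_e$ for a main band and over all pairs with $u=v$ otherwise. All positions lie in $\{1,\dots,N\}$ because the diagram fits $N$. Streams of main bands and probes have two odd ends, and streams of props have exactly one.

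In every case $|u-v|+1\le\Lambda2^{t-3}$. Hence a stream $\langle a,b\rangle$ of band $(t,t')$ satisfies

$$\bigl|\,b-a-W(2^{t'}-2^t)\bigr|\le W2^t/8,\qquad\text{and so}\qquad W2^{t'}/4<b-a<W2^{t'}.\tag{10}$$

In particular, no such stream lies in $Z_0$.

**Step 3: order within a row or column.** Suppose streams of two distinct bands share an odd row. Reducing the row modulo 600 shows that the first indices of the bands are congruent modulo 300. For an odd column, the same holds for the second indices. There are three cases.

- The bands are $(t,x)$ and $(t,x')$ with $x<x'$. By (10), the second stream is longer by at least $W(2^x-2^t/4)>0$.
- The bands are $(y,t')$ and $(y',t')$ with $y<y'$. The first stream is longer by at least $W(\tfrac78 2^{y'}-\tfrac98 2^y)>0$.
- The congruent indices differ, and so differ by at least 300. Then both indices of one band, the *lower* band, are at least 172 below both indices of the other. By (10), the stream of the lower band is shorter.

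Every stream of a band has an odd end, so distinct bands have no stream in common.

**Step 4: the support test.** Let $Z$ contain $Z_0$ and all streams of props and probes, and let its other streams belong to main bands. Let $\langle a,b\rangle\in Z$ have two odd ends and lie in band $(t,t')$. Assume that $Z$ has no other stream of this band in row $a$ or column $b$.

By Step 3, a shorter stream $\langle a,c\rangle\in Z$ lies in a band $(t,x)$ with $x<t'$, or lies in a lower band, or has length one. Give it the *mark* $x$ in the first case, and the mark $x=t$ in the other two. Similarly, give a shorter stream $\langle d,b\rangle\in Z$ the mark $y$ if it lies in a band $(y,t')$, where necessarily $y>t$, and the mark $y=t'$ otherwise.

Streams of lower bands have length below $W2^{t-172}$. So, in all cases,

$$\bigl|c-a-W(2^x-2^t)\bigr|\le W2^t/8,\qquad \bigl|b-d-W(2^{t'}-2^y)\bigr|\le W2^y/8 .$$

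Since $c-d=(c-a)+(b-d)-(b-a)$ and $y\ge t+1$, we obtain

$$\bigl|c-d-W(2^x-2^y)\bigr|\le W(2\cdot2^t+2^y)/8\le W2^y/4 .$$

If $x\ne y$, then $|2^x-2^y|\ge2^y/2$. Consequently,

$$x>y\ \Longrightarrow\ c>d,\qquad\qquad x<y\ \Longrightarrow\ c<d.\tag{11}$$

We apply (11) to each type of band. A band with first index $20i$ comes from a link $(i,j')$, and its second index is $20j'-2$, $20j'$ or, for a probe, between $20j'+3$ and $20j'+8$. A band with second index $20j$ comes from a link $(i',j)$, and its first index is $20i'+2$, $20i'$ or, for a probe, between $20i'-8$ and $20i'-3$.

*(a) Main band of a non-composite link.* Its props supply the marks $x=r'-2$ and $y=r+2<x$. The stream is always supported.

*(b) Row probe of $e$.* The only other band with second index $r'+\delta$ is the accompanying prop, so the least available mark is $y=r'-1$. In row $a$, streams of the main band of $e$ have mark $r'$, and all other shorter streams have mark at most $r'-2$. The stream is therefore supported exactly when $Z$ has a stream of the main band of $e$ in row $a$.

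*(c) Column probe of $e$.* The largest available mark is $x=r+1$. In column $b$, streams of the main band of $e$ have mark $r$, and all other shorter streams have mark at least $r+2$. The stream is supported exactly when $Z$ has a stream of the main band of $e$ in column $b$.

*(d) Main band of a composite link $(i,k)$ with middle $j$.* The props $(20i,20k-2)$ and $(20i+2,20k)$ are absent. So are the row probe of $(i,j)$ and the column probe of $(j,k)$. Together with the exclusions in Definition 2, this gives $x\le20j\le y$. Equality on the left occurs only for the main band of $(i,j)$, and on the right only for the main band of $(j,k)$. The stream is therefore supported exactly when $Z$ has streams $\langle a,p_{20j}(v)\rangle$ and $\langle p_{20j}(v'),b\rangle$ in these two bands with $v'\le v$.

**Step 5: the face.** Call the streams of $Z_0$, of props and of probes *mandatory*. Let $h_0(\zeta)$ be the number of absent mandatory streams, plus the number of present streams that are neither mandatory nor in a main band. Order the links as $e_1,\dots,e_m$ by nonincreasing $j-i$. Let $h_q(\zeta)$ be the number of present streams in the main band of $e_q$, minus $n$.

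We claim the following for admissible $Z$ and $q\ge1$. If $h_0=\dots=h_{q-1}=0$, then $h_q\ge0$. If also $h_q=0$, the present streams of the main band of $e_q$ encode a permutation of $U$.

We argue by induction on $q$. Each of the $n$ rows of this main band contains a present stream of the band. If $e_q$ is not a first factor, this follows from (b). Otherwise the composite link precedes $e_q$, its streams encode a permutation by induction, and (d) applies. In the same way, (c) or (d) shows that each of the $n$ columns contains a present stream of the band. So at least $n$ streams are present, and if exactly $n$ are, there is one in each row and column. This proves the claim.

Each $h_q$ is integer-valued with $|h_q|\le N^2$. Put

$$h=\sum_{q=0}^m(2N^2)^{m-q}h_q .$$

On an admissible set, the first nonzero term is positive and outweighs all later terms. So $h\ge0$, with equality exactly when every $h_q$ vanishes. Since $m\le6J$, the coefficients have magnitude $N^{O(J)}$. Since $J=O(\log N)$, they can be computed in polynomial time.

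It remains to identify the admissible sets with $h=0$. Take any permutations $\pi_e$ that respect the lists. Let $Z$ consist of the mandatory streams and the streams $\langle p_{20i}(u),p_{20j}(\pi_{ij}(u))\rangle$. By Step 1 and (a)–(d), $Z$ is admissible exactly when every composite link satisfies

$$\pi_{jk}^{-1}(\pi_{ik}(u))\le\pi_{ij}(u)\qquad\text{for all }u\in U.$$

Both sides are permutations of $U$, so they have the same sum over $u$. The inequalities therefore hold exactly when all of them are equalities, that is, when $\pi_{ik}=\pi_{jk}\circ\pi_{ij}$. ∎

## Appendix B: Proof of Proposition 5

We first recall why every permutation $\varphi$ of $U$ is a product of $2L-1$ permutations that alter, in order, only the digits $0,1,\dots,L-1,\dots,1,0$. This is trivial for one digit. Otherwise write $u=(u_0,\bar u)$, where $u_0$ is digit 0. Form a bipartite multigraph with one edge from $\bar u$ to $\overline{\varphi(u)}$ for each $u$. It is $D$-regular, so by König's theorem it has a proper edge coloring $f$ with colors $0,\dots,D-1$. Each of the three maps in

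$$u\ \mapsto\ (f(u),\bar u)\ \mapsto\ (f(u),\overline{\varphi(u)})\ \mapsto\ \varphi(u)$$

is a permutation. The first and last alter only digit 0. The middle one preserves digit 0, and we factor it by induction, separately for each value of that digit.

The factorization gives walks in $\Gamma$ from $(0,u)$ to $(0,\varphi(u))$, for all $u$. The walks ascend to level $L-1$ and return, changing digit $s$ by moving forward along a ring at level $s$. Each straight edge is traversed twice in total. In each of its at most two uses, a ring carries $D$ walks, and each of them traverses a given ring edge at most once. So no edge is traversed more than $2D$ times.

Now orient the given pairs of terminals. Record each pair as an edge of a bipartite multigraph on two copies of $U$, joining the indices of the nodes to which its terminals are attached. The maximum degree is at most $w$, so König's theorem splits the edges into $w$ matchings. Extend each matching to a permutation, route it as above, and keep only the required walks.

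In total, each edge of $\Gamma$ is traversed at most $2Dw$ times. Assign each traversal its own path in the corresponding bundle, and add the pendant edges. This gives edge-disjoint trails joining the pairs, and each trail contains a path with the same ends. All the edge colorings can be computed in polynomial time. ∎
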